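# CASFL: Cut-aware Split Federated Learning with Near-Optimal Convergence under Heterogeneous Model Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), each edge device keeps as many layers as its resources allow. The convergence bound of HASFL charges all devices for the deepest cut, through the *maximum* of their client-side gradient bounds. A recent refinement charges the *quadratic mean*. We propose CASFL, a cut-aware SFL framework that charges only the *power mean of order 1/2*, under the same assumptions and with no additional device traffic. With $N$ devices, its drift term can be smaller than these two by factors of order $N^4$ and $N^3$, and it vanishes below an explicit learning-rate threshold. We then prove a lower bound for all zero-respecting SFL algorithms, which matches our splitting cost up to logarithmic factors for every assignment of cut layers. For equal batch sizes, this determines the whole minimax rate up to such factors. The lower bound rests on a new hard function whose gradient is uniformly bounded.

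## I. Introduction

Split federated learning [2] trains a model that is too large for edge devices by placing its first layers on the devices and the rest on an edge server. Server-side layers can be synchronized in every round, whereas client-side layers are aggregated only once every $I$ rounds. Since devices differ in capability, device $i$ may have its own batch size (BS) $b_i$ and cut layer $c_i$. Choosing this model splitting (MS) well requires knowing how it affects convergence.

Lin *et al.* [1] address this question for their HASFL framework. Suppose that the $N$ local losses are $\beta$-smooth, the initial loss gap is at most $\vartheta$, and the layer-$j$ stochastic gradient of device $i$ has variance at most $\sigma_j^2/b_i$ and second moment at most $G_j^2$. Write

$$
V=\frac1{N^2}\sum_{i=1}^N\sum_{j=1}^L\frac{\sigma_j^2}{b_i},\qquad H_j=\Big(\sum_{k\le j}G_k^2\Big)^{1/2},\qquad G=H_L .
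$$

Their main theorem bounds the average squared gradient norm after $R$ rounds, with learning rate $\gamma\le1/\beta$, by

$$
\frac{2\vartheta}{\gamma R}+\beta\gamma V+\mathbb 1_{\{I>1\}}\,4\beta^2\gamma^2I^2\max_iH_{c_i}^2. \tag{1}
$$

Thus one deep cut costs as much as $N$ deep cuts. Zhao *et al.* [3] let the server share each layer among the devices that offload it. For fixed cuts, their bound replaces the maximum in (1) by $\frac1N\sum_iH_{c_i}^2$, up to constants.

We show that the true cost of MS can be much smaller. Our starting point is an interaction between smoothness and the layer-wise moment bounds. If the layers on device $i$ are out of date by a distance $r$, smoothness alone limits the error in its *server-side* gradient to $\beta r$. The two assumptions together also limit it to $2\sqrt{\beta H_{c_i}r}$. The server can therefore move a layer far between aggregations, even though a few devices hold an old copy.

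After tuning $\gamma$, each guarantee below has the form $O(\beta\vartheta/R+\sqrt{\beta\vartheta V/R}+\text{splitting cost})$. Let $\kappa=\vartheta I/R$, and let $q_j$ be the fraction of devices that hold layer $j$. Let $\beta_j\le\beta$ be a Lipschitz constant for the gradient of the first $j$ layers; $\beta_j=\beta$ is always allowed. Define

$$
M=\Big(\frac1N\sum_{i}\sqrt{H_{c_i}}\Big)^2,\qquad \bar\beta=\frac1N\sum_i\beta_{c_i},\qquad \lambda=\frac1N\sum_i\frac1{q_{c_i}},
$$

$$
\Psi=\max_{1\le j\le L}\ \min\Big\{H_j^2,\ \ q_j^2G^2,\ \ q_j\beta_j\kappa,\ \ \big(q_j^2\beta H_j\kappa\big)^{2/3}\Big\}. \tag{2}
$$

We will see that $1\le\lambda\le1+\ln N$.

**Table I. Splitting cost, up to absolute constants.**

| Method | Splitting cost |
|---|---|
| HASFL [1] | $(\beta\kappa\max_iH_{c_i})^{2/3}$ |
| Zhao *et al.* [3], fixed cuts | $(\beta\kappa)^{2/3}\big(\frac1N\sum_iH_{c_i}^2\big)^{1/3}$ |
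| Large-batch SGD, SCAFFOLD [4] | $\beta\kappa$ |
| **CASFL** (Corollary 2) | $\min\{\bar\beta\kappa,\ (\beta\kappa M)^{2/3},\ \lambda^2\Psi\}$ |
| **Lower bound** (Theorem 2) | $\Psi/\log^2(2R/I)$ |

Our contributions are the following.

- We propose CASFL and prove a convergence bound for arbitrary BSs and cut layers. Up to constants, its tuned rate is never worse than the first three rows of Table I. It can be better than the best of them by a factor of order $N$.
- We construct a smooth chain function of length $T$ whose gradient norm is $\Omega(1)$ until the chain is completed and $O(\log T)$ everywhere.
- We use this function to show that (2) is the optimal splitting cost up to logarithmic factors, and that the order $1/2$ of the mean $M$ cannot be lowered.

Section II reviews earlier work, and Section III describes CASFL. Section IV proves the convergence bound, Section V proves the lower bounds, and Section VI concludes.

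## II. Related Work

Han *et al.* [5] analyzed SFL on heterogeneous data without an explicit dependence on the cut layers. AdaptSFL [6] introduced a layer-wise drift term in the style of the local SGD analysis of Yu *et al.* [7], and HASFL [1] extended it to unequal BSs. The closest work is that of Zhao *et al.* [3], who account for individual cuts and also allow them to change at every step. Like [3], we share each server-side layer among the devices that offload it. Like the theorem of [1], our results concern fixed cuts.

In federated learning, large-batch SGD and SCAFFOLD [4] avoid a heterogeneity term at the price of a learning rate $O(1/(\beta I))$. Tovmasyan *et al.* [8] obtain sharper rates under Hessian similarity, which we do not assume. Reusing an expensive part of the gradient while refreshing a cheap part is the idea behind gradient sliding [9] and optimization with auxiliary information [10]. CASFL applies this idea across the cut. Its square-root error bound is an application of Landau's inequality [11].

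Our lower bounds use the zero-chain method of Carmon *et al.* [12], the Bernoulli oracle of Arjevani *et al.* [13], and the division of a chain between two groups of machines [14], [15]. The standard chain has gradients as large as order $\sqrt{\beta\vartheta}$, so it violates the moment assumption unless the $G_j$ are large. We replace it by a soft decision tree, a structure familiar from hierarchical mixtures of experts [16]. We know of no earlier lower bound that depends on individual cut layers.

## III. The Cut-aware SFL Framework

### A. System Model

As in [1], there are $N$ edge devices, an edge server and a fed server. They minimize

$$
f(\mathbf w)=\frac1N\sum_{i=1}^Nf_i(\mathbf w),\qquad f_i(\mathbf w)=\mathbb E_{\xi}F_i(\mathbf w;\xi),
$$

over models with $L$ layers, starting from $\mathbf w^0$ with $f(\mathbf w^0)-\inf f\le\vartheta$, where $\vartheta>0$.

- **Edge devices:** Device $i$ executes layers $1,\dots,c_i$, where $c_i\ge1$. In each round it draws a fresh, independent mini-batch of size $b_i$, which gives an unbiased gradient.
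- **Edge server:** It executes the remaining layers for every device and obtains their gradients in the same round.
- **Fed server:** It exchanges client-side vectors with the other parties once every $I$ rounds.

Let $\mathsf C_i$ be the coordinate projection onto layers $1,\dots,c_i$, and let $\mathsf S_i$ be the complementary projection. We have $q_j=|\{i:c_i\ge j\}|/N$, and we put $H_0=0$. Throughout, $R$ is a multiple of $2I$.

### B. CASFL Procedure

CASFL has two parameters, a learning rate $\gamma$ and a number $\ell\in\{0,\dots,L\}$ of frozen layers. The choice $\ell=0$ trains the whole model. Let $\Pi$ be the projection onto layers $\ell+1,\dots,L$.

Training consists of $R/(2I)$ cycles. Each cycle starts from a common checkpoint $\mathbf x$ and has two stages.

*a. The measurement stage ($I$ rounds).*

*a1) Gradient accumulation:* All parties run the usual split forward and backward passes at $\mathbf x$. Each device averages its $I$ client-side gradients.

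*a2) Uploading:* The devices upload these averages, and the fed server forms

$$
\mathbf d=\frac1{NI}\sum_{i=1}^N\sum_{t=1}^I\mathsf C_i\nabla F_i(\mathbf x;\tilde\xi_i^t).
$$

*b. The descent stage ($I$ rounds).*

*b1) Client-side forward propagation:* Each device keeps its layers at the checkpoint and sends the activations of a fresh mini-batch.

*b2) Server-side update:* A master model $\mathbf w$, initially equal to $\mathbf x$, is updated in each round by

$$
\mathbf w\leftarrow\mathbf w-\gamma\,\Pi\Big(\mathbf d+\frac1N\sum_{i=1}^N\mathsf S_i\nabla F_i(\mathsf C_i\mathbf x+\mathsf S_i\mathbf w;\xi_i^t)\Big). \tag{3}
$$

*b3) Downloading:* After $I$ updates, $\mathbf w$ becomes the next checkpoint, and device $i$ downloads $\mathsf C_i\mathbf w$.

Layers held by every device are updated from $\mathbf d$ alone, which the fed server can do. The edge server therefore handles only layers that it already executes in HASFL. Each device uploads and downloads one vector of its sub-model's size per $2I$ rounds, and it performs no backward pass during the descent stage.

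## IV. Convergence Analysis of CASFL

We use the two assumptions of [1]. Here $\nabla_j$ denotes the gradient with respect to layer $j$.

**Assumption 1** (*Smoothness*). *Each $\nabla f_i$ is $\beta$-Lipschitz.*

**Assumption 2** (*Layer-wise moments*). *There are constants $\sigma_j\ge0$ and $G_j>0$ such that, for all $i,j,\mathbf w$ and a mini-batch $\xi$ of size $b$,*

$$
\mathbb E\|\nabla_jF_i(\mathbf w;\xi)-\nabla_jf_i(\mathbf w)\|^2\le\sigma_j^2/b,\qquad \mathbb E\|\nabla_jF_i(\mathbf w;\xi)\|^2\le G_j^2 .
$$

Jensen's inequality gives $\|\nabla_jf_i\|\le G_j$. We also fix $0<\beta_1\le\dots\le\beta_L=\beta$ such that $(\nabla_1f_i,\dots,\nabla_jf_i)$ is $\beta_j$-Lipschitz in $\mathbf w$ for all $i$. This adds no hypothesis, because one may take every $\beta_j=\beta$.

The effect of outdated client-side layers is measured by

$$
\omega_\ell(r)=\frac1N\sum_{i:\,c_i>\ell}\min\Big\{\beta_{c_i}r,\ \sqrt{\beta H_{c_i}r},\ G\Big\}.
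$$

**Lemma 1.** *Suppose that $\mathbf w$ and $\mathbf x$ agree on the first $\ell$ layers, and let*

$$
\mathbf g(\mathbf w)=\frac1N\sum_i\big[\mathsf C_i\nabla f_i(\mathbf x)+\mathsf S_i\nabla f_i(\mathsf C_i\mathbf x+\mathsf S_i\mathbf w)\big].
$$

*Under Assumptions 1 and 2,* $\ \|\Pi(\mathbf g(\mathbf w)-\nabla f(\mathbf w))\|\le\sqrt6\,\omega_\ell(\|\mathbf w-\mathbf x\|)$.

*Proof.* A device with $c_i\le\ell$ contributes no error, because $\Pi\mathsf C_i=0$ and $\mathsf C_i\mathbf x=\mathsf C_i\mathbf w$. Fix a device with $c=c_i>\ell$, and put $r=\|\mathbf w-\mathbf x\|$. Its error has two orthogonal parts,

$$
\mathbf e_1=\mathsf C_i\big(\nabla f_i(\mathbf x)-\nabla f_i(\mathbf w)\big),\qquad 
\mathbf e_2=\mathsf S_i\big(\nabla f_i(\mathsf C_i\mathbf x+\mathsf S_i\mathbf w)-\nabla f_i(\mathbf w)\big).
$$

We have $\|\mathbf e_1\|\le\min\{\beta_cr,2H_c\}$, and hence $\|\mathbf e_1\|^2\le2\beta H_cr$.

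For $\mathbf z$ in the range of $\mathsf S_i$, define

$$
\begin{aligned}
D(\mathbf z)&=f_i(\mathsf C_i\mathbf w+\mathbf z)-f_i(\mathsf C_i\mathbf x+\mathbf z)\\
&=\int_0^1\big\langle\mathsf C_i\nabla f_i(\mathsf C_i\mathbf x+\tau\mathsf C_i(\mathbf w-\mathbf x)+\mathbf z),\,\mathbf w-\mathbf x\big\rangle\,d\tau .
\end{aligned}
$$

The first line shows that $\nabla D$ is $2\beta$-Lipschitz and that $\mathbf e_2=-\nabla D(\mathsf S_i\mathbf w)$. The second shows that $|D|\le H_cr$ and that $D$ is $\beta_cr$-Lipschitz. In particular, $\|\mathbf e_2\|\le\beta_cr$.

If $\mathbf e_2\ne0$, put $\mathbf e=-\mathbf e_2/\|\mathbf e_2\|$. For every $\tau>0$,

$$
2H_cr\ge D(\mathsf S_i\mathbf w+\tau\mathbf e)-D(\mathsf S_i\mathbf w-\tau\mathbf e)\ge2\tau\|\mathbf e_2\|-2\beta\tau^2 .
$$

Taking $\tau=\|\mathbf e_2\|/(2\beta)$ gives $\|\mathbf e_2\|^2\le4\beta H_cr$. Finally, Assumption 2 gives $\|\mathbf e_2\|^2\le4(G^2-H_c^2)$. Therefore

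$$
\|\mathbf e_1+\mathbf e_2\|^2\le\min\{2\beta_c^2r^2,\ 6\beta H_cr,\ 4G^2\},
$$

and the triangle inequality over devices completes the proof. ∎

Let $\mathbf w^0,\dots,\mathbf w^{R/2}$ be the successive master models, and write

$$
\mathcal E=\frac2R\sum_{k=0}^{R/2-1}\mathbb E\|\nabla f(\mathbf w^k)\|^2 .
$$

This is the expected squared gradient norm at a uniformly selected iterate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\gamma\le1/(4\beta)$. For every $r>0$ with $10\gamma I\,\omega_\ell(r)\le r$, CASFL satisfies*

$$
\mathcal E\le\frac{8\vartheta}{\gamma R}+24\beta\gamma V+12\,\omega_\ell(r)^2+H_\ell^2. \tag{4}
$$

*Proof.* Consider one cycle and condition on everything before it. Number its master models $\mathbf w^0=\mathbf x,\mathbf w^1,\dots,\mathbf w^I$. Put $\mathbf h^t=\Pi\nabla f(\mathbf w^{t-1})$ and $\mathbf m^t=\Pi\mathbf g(\mathbf w^{t-1})$. Then (3) reads

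$$
\mathbf w^t=\mathbf w^{t-1}-\gamma(\mathbf m^t+\mathbf n+\boldsymbol\zeta^t),
$$

where $\mathbf n=\Pi(\mathbf d-\mathbb E\mathbf d)$, and $\boldsymbol\zeta^t$ has mean zero given all earlier samples.

Split $V=V_c+V_s$ into the terms with $j\le c_i$ and those with $j>c_i$. Independence gives $\mathbb E\|\mathbf n\|^2\le V_c/I$ and $\mathbb E\|\boldsymbol\zeta^t\|^2\le V_s$. Set

$$
A=\frac1I\sum_{t=1}^I\mathbb E\|\mathbf h^t\|^2,\quad U=\frac1I\sum_{t=1}^I\mathbb E\|\mathbf m^t\|^2,\quad \nu=\frac VI,\quad\alpha=\beta\gamma I,
$$

so that $\alpha\nu=\beta\gamma V$. Smoothness and $\beta\gamma\le1/4$ give

$$
\begin{aligned}
\frac{\mathbb Ef(\mathbf w^t)-\mathbb Ef(\mathbf w^{t-1})}{\gamma}
&\le-\mathbb E\langle\mathbf h^t,\mathbf m^t+\mathbf n\rangle+\frac{\beta\gamma}2\big(\mathbb E\|\mathbf m^t+\mathbf n\|^2+V_s\big)\\
&\le\mathbb E\Big[-\tfrac12\|\mathbf h^t\|^2-\tfrac14\|\mathbf m^t\|^2+\tfrac12\|\mathbf m^t-\mathbf h^t\|^2-\langle\mathbf h^t,\mathbf n\rangle\Big]+\alpha\nu .
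\end{aligned}\tag{5}
$$

The vectors $\mathbf n,\boldsymbol\zeta^1,\dots,\boldsymbol\zeta^I$ are uncorrelated. Hence, for $t\le I$,

$$
\mathbb E\|\mathbf w^t-\mathbf x\|^2\le2\gamma^2(I^2U+IV_c+IV_s)=2\gamma^2I^2(U+\nu). \tag{6}
$$

We first bound the bias in (5). The function $\omega_\ell(y)$ is nondecreasing, and $\omega_\ell(y)/y$ is nonincreasing. With $\mu=\omega_\ell(r)/r$, it follows that $\omega_\ell(y)^2\le\omega_\ell(r)^2+\mu^2y^2$ for all $y\ge0$. The hypothesis on $r$ and the bound $\mu\le\beta$ give $\mu\gamma I\le\min\{1/10,\alpha\}$. By Lemma 1 and (6),

$$
\begin{aligned}
\tfrac12\mathbb E\|\mathbf m^t-\mathbf h^t\|^2&\le3\omega_\ell(r)^2+6(\mu\gamma I)^2(U+\nu)\\
&\le3\omega_\ell(r)^2+0.06\,U+0.6\,\alpha\nu. 
\end{aligned}\tag{7}
$$

We next bound the correlation with the stored noise:

$$
-\mathbb E\langle\mathbf h^t,\mathbf n\rangle\le\tfrac14\mathbb E\|\mathbf h^t\|^2+\tfrac18U+4\alpha\nu. \tag{8}
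$$

If $\alpha\ge1/4$, this follows from Young's inequality and $\mathbb E\|\mathbf n\|^2\le\nu\le4\alpha\nu$. If $\alpha<1/4$, we use $\mathbb E\langle\mathbf h^1,\mathbf n\rangle=0$, smoothness and (6) to obtain

$$
-\mathbb E\langle\mathbf h^t-\mathbf h^1,\mathbf n\rangle\le\sqrt2\,\alpha\sqrt{(U+\nu)\nu}\le\tfrac18U+4\alpha^2\nu+\sqrt2\,\alpha\nu\le\tfrac18U+4\alpha\nu .
$$

Insert (7) and (8) into (5) and average over $t$. The coefficient of $U$ is $-0.25+0.06+0.125<0$, so

$$
\frac{\mathbb Ef(\mathbf w^I)-f(\mathbf x)}{\gamma I}\le-\frac A4+3\omega_\ell(r)^2+6\beta\gamma V .
$$

Take full expectations and sum over the $R/(2I)$ cycles. This bounds the average of $\mathbb E\|\Pi\nabla f\|^2$ by the first three terms of (4). The frozen layers add at most $H_\ell^2$. ∎

The next corollary has the same form as (1).

**Corollary 1.** *For $\ell=0$ and $0<\gamma\le1/(4\beta)$,*

$$
\mathcal E\le\frac{8\vartheta}{\gamma R}+24\beta\gamma V+\mathbb 1_{\{10\bar\beta\gamma I>1\}}\,1200\,\beta^2\gamma^2I^2\Big(\frac1N\sum_{i=1}^N\sqrt{H_{c_i}}\Big)^4. \tag{9}
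$$

*Proof.* We have $\omega_0(r)\le\min\{\bar\beta r,\sqrt{\beta Mr}\}$. If $10\bar\beta\gamma I\le1$, every $r$ is admissible in Theorem 1, and we let $r\to0$. Otherwise, $r=100\gamma^2I^2\beta M$ is admissible and gives $\omega_0(r)^2\le100\beta^2\gamma^2I^2M^2$. ∎

**Corollary 2.** *For suitable $\ell$ and $\gamma$,*

$$
\mathcal E=O\Big(\frac{\beta\vartheta}R+\sqrt{\frac{\beta\vartheta V}R}+\min\big\{\bar\beta\kappa,\ (\beta\kappa M)^{2/3},\ \lambda^2\Psi\big\}\Big). \tag{10}
$$

*Moreover, $1\le\lambda\le1+\ln N$, and $\lambda$ is at most the number of distinct cut layers.*

*Proof.* Given $\ell$ and $r$, choose

$$
\gamma=\min\Big\{\frac1{4\beta},\ \sqrt{\frac{\vartheta}{\beta VR}},\ \frac r{10I\omega_\ell(r)}\Big\},
$$

ignoring any entry with a zero denominator. Up to a constant, (4) is then bounded by the first two terms of (10) plus

$$
\Phi(\ell,r)=H_\ell^2+\omega_\ell(r)^2+\kappa\,\omega_\ell(r)/r .
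$$

For $\ell=0$, we have $\limsup_{r\to0}\Phi\le\bar\beta\kappa$, while $r=\kappa^{2/3}(\beta M)^{-1/3}$ gives $\Phi\le2(\beta\kappa M)^{2/3}$.

For the last entry, put $e=\sqrt{2\Psi}$ and $r=\kappa/e$, and let $\ell$ be the largest index with $H_\ell<e$. For $j>\ell$ we have $H_j^2>\Psi$, so one of the other three entries in (2) is at most $e^2$. In each case,

$$
q_j\min\{\beta_jr,\ \sqrt{\beta H_jr},\ G\}\le e .
$$

Thus $\omega_\ell(r)\le\lambda e$, and $\Phi\le(1+\lambda^2+\lambda)e^2$.

Clearly $\lambda\ge1$. The device with the $k$-th deepest cut has $q_{c_i}\ge k/N$, so $\lambda\le\sum_{k\le N}1/k\le 1+\ln N$. The devices with cut exactly $j$ number at most $q_jN$, so together they contribute at most $1$ to $\lambda$. ∎

**Insight 1:** Accuracy $\mathcal E\le\varepsilon$ is reached within

$$
O\Big(I+\frac{\beta\vartheta}\varepsilon+\frac{\beta\vartheta V}{\varepsilon^2}+I\vartheta\min\Big\{\frac{\bar\beta}\varepsilon,\frac{\beta M}{\varepsilon^{3/2}}\Big\}\Big)
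$$

rounds. Both $\bar\beta$ and $\sqrt M$ are averages over devices. A deep cut on one device can therefore be offset by shallow cuts on others, which (1) does not allow.

**Insight 2:** Each entry of (2) gives a reason why the first $j$ layers may be cheap to place on devices. Their gradient may be negligible ($H_j^2$). Their holders may contribute little to the objective ($q_j^2G^2$). The stored gradients may age slowly ($q_j\beta_j\kappa$). Finally, old client-side parameters may only weakly perturb the server-side gradients, which is the square-root effect of Lemma 1.

## V. Optimality of the Convergence Bound

### A. Algorithm Class

We consider the SFL version of zero-respecting algorithms [12], started at $\mathbf w^0=0$.

In every round, one mini-batch gradient is evaluated for each device $i$. The device chooses the parameters of layers $1,\dots,c_i$ and sees their gradients. The edge server does the same for the other layers. After every $I$-th round, all parties share everything they have seen.

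A party may give a parameter a nonzero value only after seeing a gradient that is nonzero in that parameter. The output is chosen after the last aggregation and obeys the same rule. Computation, memory and randomization are unrestricted. This class contains HASFL, the protocol of [3] with fixed cuts, CASFL, and their variants with momentum or control variates.

In this section, $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences.

### B. A Chain with Bounded Gradients

Fix a nondecreasing $C^2$ function $\rho$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Both $\rho$ and $1-\rho$ are nonnegative with bounded second derivative, so

$$
(\rho')^2\le C\min\{\rho,1-\rho\}\le 2C\rho(1-\rho). \tag{11}
$$

Let $\varphi(z)=\int_{-\infty}^z[\rho(y+2)-\rho(y-1)]\,dy$. Then $0\le\varphi\le3$ and $0\le\varphi'\le1$, with $\varphi'=1$ on $[-1,1]$.

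Let $T=2^K$ with $K\ge1$. Put $D_0=6$, and for $1\le h\le K$ define

$$
m_h=\min\{h^2,K\},\qquad r_h=2^h/m_h,\qquad D_h=2D_{h-1}+1+r_h,
$$

$$
\chi_h(z)=\int_{-\infty}^z[\rho(y)-\rho(y-1-r_h)]\,dy .
$$

Thus $0\le\chi_h\le1+r_h$ and $0\le\chi_h'\le1$. Also $\chi_h'(0)=0$, and $\chi_h'=1$ on $[1,1+r_h]$. Since $\sum_h1/m_h\le3$, we have

$$
D_h/2^h=6+\sum_{k=1}^h(2^{-k}+1/m_k)\le10. \tag{12}
$$

Take a complete binary tree with leaves $1,\dots,T$ from left to right. For $t<T$, call the lowest common ancestor of leaves $t$ and $t+1$ *node $t$*. This labels each internal node exactly once.

Given $u\in\mathbb R^T$ and $y\in[0,6]^T$, assign the value $y_t$ to leaf $t$. If node $t$ has height $h$, and its left and right children have values $P^-$ and $P^+$, assign it the value

$$
(1-\rho_t)P^-+\rho_t\,(D_{h-1}+P^+)+\chi_h(u_t),\qquad \rho_t=\rho\Big(\frac{u_t-1}{r_h}\Big). \tag{13}
$$

Let $P(u,y)$ be the value at the root.

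The *weight* of a vertex is the product of the factors $1-\rho_t$ (for left turns) and $\rho_t$ (for right turns) along the path from the root. The weights at each height sum to one. If $\pi_t(u)$ is the weight of leaf $t$, then $P(u,y)=P(u,0)+\sum_t\pi_t(u)y_t$. For $u,v\in\mathbb R^T$, define

$$
W(u,v)=\sum_t\pi_t(u)\varphi(v_t),\qquad Q(u,v)=P\big(u,(\rho(v_t)\varphi(u_t))_{t}\big).
$$

**Lemma 2.** *The function $P$ takes values in $[0,10T]$ and is nondecreasing in every variable. Moreover,*

$$
\|\nabla W\|,\ \|\nabla_vQ\|,\ \|\nabla^2W\|,\ \|\nabla^2Q\|\le C,\qquad\|\nabla_uQ\|\le CK .
$$

*Proof.* By induction, values at height $h$ lie in $[0,D_h]$. The derivative of (13) with respect to $u_t$ is

$$
\frac{\Delta}{r_h}\,\rho'\Big(\frac{u_t-1}{r_h}\Big)+\chi_h'(u_t),\qquad \Delta=D_{h-1}+P^+-P^-\in[0,10\cdot2^h]. \tag{14}
$$

It is nonnegative, and $\partial P/\partial u_t$ equals (14) times the weight of node $t$. Together with $\partial P/\partial y_t=\pi_t\ge0$ and (12), this proves the first claim.

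Let $\Gamma_h$ and $\Xi_h$ be the suprema of the gradient norm and the Hessian operator norm, in $(u,y)$, of a value at height $h$. Then $\Gamma_0=1$ and $\Xi_0=0$.

The two children in (13) depend on disjoint sets of variables, neither of which contains $u_t$. Put $\tau=2\rho_t(1-\rho_t)$, so that $(1-\rho_t)^2+\rho_t^2=1-\tau$. By (11) and (14), the squared gradient norm of (13) is at most

$$
(1-\tau)\Gamma_{h-1}^2+\tau\,Cm_h^2+2 .
$$

Hence $\Gamma_h^2\le\max\{\Gamma_{h-1}^2,Cm_h^2\}+2$. Since $m_h$ is nondecreasing and $m_h\ge h$, this gives $\Gamma_h\le Cm_h\le CK$.

The Hessian of (13) has three diagonal blocks: the two weighted Hessians of the children, and the second derivative in $u_t$. Its only other entries couple $u_t$ to the variables of the children. Therefore

$$
\Xi_h\le\max\big\{\Xi_{h-1},\ C(1+2^h/r_h^2)\big\}+C\,\Gamma_{h-1}/r_h .
$$

Both $2^h/r_h^2$ and $\Gamma_{h-1}/r_h$ are $O(h^42^{-h})$, which is summable. So $\Xi_K\le C$.

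Now $W=P(u,(\varphi(v_t))_t)-P(u,0)$. In both $W$ and $Q$, the substituted leaf value $y_t$ depends only on $(u_t,v_t)$ and has bounded first and second derivatives. The chain rule and $\sum_t\pi_t=1$ give all the stated bounds except the one on $\nabla_uW$. For that one, $|\partial W/\partial u_t|$ is at most $C/r_h$ times the weight of node $t$. Hence $\|\nabla_uW\|\le C\sum_h1/r_h\le C$. ∎

We now give the two groups of variables different length scales. Let $J(z)=\sqrt{1+\|z_-\|^2}$, where $z_-=\max\{-z,0\}$ entrywise. Its gradient $-z_-/J(z)$ is $1$-Lipschitz and has norm at most $1$.

Given $\eta>0$ and $0<s\le a$, put $u=X/a$ and $v=Y/s$ for $X,Y\in\mathbb R^T$. With an absolute constant $C_0\ge20$, define

$$
f^A=-\frac{\eta}{C_0}\,sW(u,v),\qquad f^B=\frac{\eta}{C_0}\big[-aQ(u,v)+aJ(u)+sJ(v)\big],\qquad f=f^A+f^B .
$$

**Lemma 3.** *If $C_0$ is large enough, these functions of $(X,Y)$ have the following properties.*

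*(i) Their gradient norms and Lipschitz constants are at most one quarter of the entries below.*

| | norm of $\nabla_X$ | norm of $\nabla_Y$ | Lipschitz constant of $\nabla_X$ | Lipschitz constant of $\nabla_Y$ |
|---|---|---|---|---|
| $f^A$ | $\eta s/a$ | $\eta$ | $\eta/a$ | $\eta/s$ |
| $f^B$ | $K\eta$ | $\eta a/s$ | $\eta/s$ | $\eta a/s^2$ |

*(ii) $f(0)-\inf f\le\eta aT/2$.*

*(iii) If $X_t=0$, then $\partial_{X_t}f^A=0$ and, for $t<T$, also $\partial_{Y_{t+1}}f^A=0$. If $X_t=Y_t=0$, then $\partial_{X_t}f^B=\partial_{Y_t}f^B=0$.*

*(iv) If $X_T=0$, then $\|\nabla f\|^2\ge\eta^2/(2C_0^2)$.*

*Proof.* Part (i) follows from Lemma 2, because $(X,Y)\mapsto(u,v)$ is $1/s$-Lipschitz. Next,

$$
sW+aQ=aP(u,y),\qquad y_t=\frac sa\varphi(v_t)+\rho(v_t)\varphi(u_t)\in[0,6]. \tag{15}
$$

Since $0\le P\le10T$ and $J\ge J(0)$, this gives (ii).

For (iii), let $u_t=0$ with $t<T$. Then $\rho_t$ vanishes in a neighborhood, and (14) is zero. Leaf $t+1$ lies in the right subtree of node $t$, so it has weight zero. For $t=T$, no node depends on $u_t$. This proves the claim for $f^A$. The claim for $f^B$ also uses $\rho(0)=\rho'(0)=0$ and the fact that $\partial_tJ(z)=0$ when $z_t=0$.

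For (iv), note that $-(sW+aQ)$, $J(u)$ and $J(v)$ are all nonincreasing in every variable, by (15) and Lemma 2. Their derivatives therefore cannot cancel. If an entry of $u$ or $v$ is at most $-1$, the corresponding $J$ has gradient norm at least $1/\sqrt2$, and we are done.

Otherwise, walk down from the root. At node $t$ of height $h$, go left if $u_t\le1$, go right if $u_t\ge1+r_h$, and stop in the remaining case. Every visited vertex has weight one.

- If the walk stops at node $t$, then $\chi_h'(u_t)=1$, so $\partial_{X_t}f\le-\eta/C_0$.
- If it reaches leaf $t$ and $v_t\le1$, then $\varphi'(v_t)=1$, so $\partial_{Y_t}f\le-\eta/C_0$.
- If it reaches leaf $t$ and $v_t>1$, then either it turned left at node $t$, or $t=T$ and $u_T=0$. In both cases $|u_t|\le1$. Hence $\rho(v_t)\varphi'(u_t)=1$, so $\partial_{X_t}f\le-\eta/C_0$. ∎

### C. Lower Bounds

**Theorem 2.** *Let $N\ge2$, and fix any cut layers, any $\vartheta,I,R$, and any constants $G_j,\beta_j$ such that $\beta_j/H_j$ is nonincreasing in $j$. (The last condition is automatic in the setting $\beta_j=\beta$ of [1].) There is a noiseless instance with these constants, satisfying Assumptions 1 and 2, on which the output $\hat{\mathbf w}$ of every zero-respecting SFL algorithm obeys*

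$$
\|\nabla f(\hat{\mathbf w})\|^2\ge c_0\max_j\min\Big\{\frac{H_j^2}{\log_2^2(2R/I)},\ q_j^2G^2,\ q_j\beta_j\kappa,\ \big(q_j^2\beta H_j\kappa\big)^{2/3}\Big\}. \tag{16}
$$

*Proof.* Fix a maximizing $j$; it has $q_j>0$. Choose a set $\mathcal A$ of $\min\{q_jN,\lfloor N/2\rfloor\}$ devices with $c_i\ge j$. Its fraction $p=|\mathcal A|/N$ satisfies $q_j/3\le p\le1/2$. Let $T=2^K$ be the smallest power of two exceeding $R/I$, so that $T\le2R/I$. Set

$$
\eta^2=\min\Big\{\frac{H_j^2}{K^2},\ p^2G^2,\ p\beta_j\kappa,\ (p^2\beta H_j\kappa)^{2/3}\Big\},
$$

$$
a=\max\Big\{\frac\eta{p\beta_j},\ \frac{\eta^2}{p^2\beta H_j}\Big\},\qquad s=\max\Big\{\frac\eta{p\beta},\ pa\Big\}.
$$

Then $s\le a$ and $\eta a\le\kappa$. Give the loss $f^A/p$ to the devices in $\mathcal A$, and $f^B/(1-p)$ to the others. The average loss is $f$. By Lemma 3(ii), its gap is at most $\kappa R/I=\vartheta$.

The definitions of $\eta$, $a$ and $s$ imply

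$$
\frac{\eta s}{pa},\,K\eta\le H_j,\qquad 
\frac{\eta a}s\le\frac\eta p\le G,\qquad
\frac\eta s\le\frac\eta{pa}\le\beta_j,\qquad
\frac{\eta a}{s^2}\le\frac\eta{ps}\le\beta .
$$

(For the first inequality, $\eta s/(pa)$ equals either $\eta$ or $\eta^2/(p^2\beta a)$.) By Lemma 3(i), every local loss therefore has $\|\nabla_Xf_i\|\le H_j/2$ and $\|\nabla_Yf_i\|\le G/2$. These two gradients are Lipschitz with constants $\beta_j/2$ and $\beta/2$, respectively.

We now place the variables in layers. Each layer $k$ contains a block $Y^{(k)}\in\mathbb R^T$, and each layer $k\le j$ also contains a block $X^{(k)}\in\mathbb R^T$. Put

$$
X=\sum_{k\le j}\frac{G_k}{H_j}X^{(k)},\qquad Y=\sum_{k\le L}\frac{G_k}GY^{(k)}. \tag{17}
$$

This linear map has orthonormal rows, so it is $1$-Lipschitz and composing with it preserves gradient norms. The layer-$k$ gradient of $f_i$ has norm at most $G_k/2+G_k/2=G_k$. The gradient of the first $k$ layers has Lipschitz constant at most

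$$
\frac{H_{\min\{k,j\}}}{H_j}\cdot\frac{\beta_j}2+\frac{H_k}G\cdot\frac\beta2\le\beta_k,
$$

because $\beta_k$ is nondecreasing and $\beta_k/H_k$ is nonincreasing. Thus the instance is admissible.

It remains to track the algorithm. We claim that, during the $n$-th aggregation interval:

1. every gradient vanishes in all $X$- and $Y$-entries of index greater than $n$;
2. the gradients of devices in $\mathcal A$ also vanish in the $X$-entries of index $n$.

We argue by induction on rounds. By the claim for earlier rounds, every query in interval $n$ has $X_t=Y_t=0$ for $t>n$. A device in $\mathcal A$ chooses all the blocks $X^{(k)}$ itself, since $c_i\ge j$. It has seen only its own gradients and those from earlier intervals, so its query also has $X_n=0$. Lemma 3(iii) now gives both statements for the current round.

There are $R/I<T$ intervals, so the output has $X_T=0$. Lemma 3(iv) and $p\ge q_j/3$ yield (16). ∎

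The same chain handles the other two terms of (10).

**Corollary 3.** *Let $N\ge2$, $b_i=b$, $\beta_j=\beta$ and $\sigma_j\le G_j$ for all $i,j$. Let $\mathcal E^*$ be the smallest worst-case value of $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2$ attainable by zero-respecting SFL algorithms, over instances of any dimension that satisfy Assumptions 1 and 2 and have gap at most $\vartheta$. Then*

$$
\frac{c_0\,\Theta}{\log_2^2(2R)}\le\mathcal E^*\le C\lambda^2\,\Theta,\qquad 
\Theta=\min\Big\{G^2,\ \beta\vartheta,\ \frac{\beta\vartheta}R+\sqrt{\frac{\beta\vartheta V}R}+\Psi\Big\}.
$$

*Proof.* For the upper bound, either run CASFL or return $\mathbf w^0$, which satisfies $\|\nabla f(\mathbf w^0)\|^2\le\min\{G^2,2\beta\vartheta\}$.

For the lower bound, it suffices to treat the largest of the three summands in $\Theta$. Theorem 2 treats $\Psi$. For the other two, put $\Lambda=\log_2(2R)$, take $a=s=\eta/\beta$, and give every device the loss $f$. By Lemma 3, $f$ is $\beta$-smooth, its gap is at most $\eta^2T/(2\beta)$, and

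$$
\|\nabla f\|^2\le K^2\eta^2/2,\qquad\|\nabla f^A\|^2\le\eta^2/2 .
$$

Let the loss of one sample be $f^B+(\xi/\delta)f^A$, where $\xi$ is Bernoulli with mean $\delta$. By Lemma 3(iii), the largest index seen in any gradient grows by at most one per round, and only in rounds in which some sample has $\xi=1$.

*The term $\beta\vartheta/R$.* Take $\delta=1$ and $\eta^2=\min\{G^2/\Lambda^2,\beta\vartheta/R\}$. Let $T$ be the smallest power of two exceeding $R$, and use (17) with $j=L$. The instance is admissible, and the output has $X_T=0$. Lemma 3(iv) applies.

*The term $\sqrt{\beta\vartheta V/R}$.* Put $\sigma^2=\sum_k\sigma_k^2$. If this term is the largest, then $\beta\vartheta/R\le V$, so the term is at most $V\le\sigma^2$. Take

$$
\eta^2=\min\Big\{\frac{\sigma^2}{\Lambda^2},\ \beta\vartheta,\ \sqrt{\frac{\beta\vartheta V}{2R}}\Big\},\qquad\delta=\frac{\eta^2}{\sigma^2}.
$$

Let $T$ be the smallest power of two exceeding $\max\{1,\min\{R,2\delta NbR\}\}$, so that $K\le\Lambda$. Spread both $X$ and $Y$ over all layers as in (17), now with weights $\sigma_k/\sigma$.

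In layer $k$, one sample has variance at most $\sigma_k^2/2$ and second moment at most $\sigma_k^2\le G_k^2$. The gap is at most $(\eta^2/\beta)\max\{1,2\eta^2R/V\}\le\vartheta$.

The number of rounds containing a sample with $\xi=1$ is at most $R$ and has mean at most $\delta NbR$. By Markov's inequality, it is less than $T$ with probability at least $1/2$. On that event the output has $X_T=0$, and Lemma 3(iv) applies. ∎

**Insight 3:** The improvement in Table I can be polynomial in $N$. Take $L=3$, $\beta_j=\beta$ and $V=0$. Let one device cut after layer 2 and all others after layer 1. Suppose that $H_2^2=\beta\kappa$, $G_1\le H_2/N^2$, $G\ge NH_2$ and $I\ge N^2$. The tuned guarantees then have order

- $\beta\kappa$ for HASFL and large-batch SGD,
- $\beta\kappa N^{-1/3}$ for [3],
- $\beta\kappa N^{-4/3}$ for CASFL.

Theorem 2 matches the last of these up to a constant whenever $\log_2(2R/I)\le N^{2/3}$. Now fix $R=2I$ and let $G_1\to0$ and $I\to\infty$. Replacing $M$ in (10) by a power mean of order $0<\tau<1/2$ would give $O(\beta\kappa N^{-2/(3\tau)})$, which contradicts (16) for large $N$. Hence the order $1/2$ is optimal.

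**Insight 4:** The lower bound also shows when MS cannot help. If $\beta_j=\beta$ and $\beta\kappa\le G_1^2/\log_2^2(2R/I)$, the first layer alone forces a cost of order $\beta\kappa$, because every device holds it. In that regime, all cut assignments have the same optimal splitting cost. As $\kappa\to0$, shallow cuts can therefore reduce this cost only if the shallow layers are smoother than the whole model. CASFL obtains that reduction through $\bar\beta$.

## VI. Conclusions

We have determined, up to logarithmic factors, the convergence cost of heterogeneous model splitting under the assumptions of HASFL. CASFL replaces the maximum in the HASFL drift term by a power mean of order $1/2$, and it removes the term when $10\bar\beta\gamma I\le1$. A chain with uniformly bounded gradients gives the matching lower bound.

The improvement uses a modified update rule, and our comparisons hold up to absolute constants that we have not optimized. The lower bounds concern zero-respecting algorithms in high dimension, and we claim near-optimality of the variance term only for equal BSs. Closing the logarithmic gaps, treating time-varying cuts, and evaluating CASFL experimentally are left for future work.
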